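# Tight bounds on the overhead of deterministic regional division and reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch and bound methods for sums of linear ratios rely on rules for dividing and reducing boxes. This paper determines how close such rules can come to the smallest tree of each instance. We consider deterministic methods that see the instance only through a fixed deletion test inherited by subboxes, and we count the tests made and the leaves produced. Let there be $d\ge2$ branching variables, each with $2^L$ grid intervals, and let $S$ be the size of the smallest tree. Our main result is that no method stays within a polylogarithmic factor of $S$: for large $L$, every method has an instance on which its cost exceeds $S\,2^{\frac16\sqrt{d\log d\,\log S}}$ by any prescribed power of $L$. We also give a division and reduction algorithm whose cost is $O_d(L^{d+1})\,S\,2^{6\sqrt{d\log d\,\log S}}$ on every instance. Thus, apart from powers of $L$, the exponent of the overhead is determined in both $S$ and $d$ up to an absolute constant.

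**Keywords:** Global optimization; Sum of linear ratios; Branch and bound; Regional division and reduction; Competitive ratio

## 1 Introduction

Consider the sum of linear ratios problem

$$(\mathrm{FP}):\quad \min\ \sum_{i=1}^N\frac{\varphi_i(y)}{\psi_i(y)}\quad\text{s.t. } y\in Y,$$

where $Y\subset R^n$ is a polytope and the functions $\varphi_i,\psi_i$ are affine and positive on $Y$. The problem is usually solved by branch and bound [1–3]. Shen and Lu [1] rewrite it as a monotonic program in the sense of Tuy [4] and bound each box by evaluating increasing functions at two corners. They then concentrate on two further operations: an adaptive division, and a reduction that removes slabs from a box by solving univariate equations. In their experiments the adaptive division is faster than bisection.

This raises a general question. Once the bound is fixed, every instance has a smallest branch and bound tree. Is there one way of dividing and reducing boxes that always costs about as much as that tree?

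Many rules for choosing the branching direction have been studied [5], and recent work tries to learn which rule to use [6]. Node counts in terms of the convergence order of the bound are classical [7], but they make no comparison with the best tree. Methods that are nearly optimal on each instance exist for Lipschitz bounds [8], where the shape of a deletable region is known in advance. For binary programs, Dey et al. [9] show that strong branching can be exponentially worse than the best tree, and hardness results for finding small trees appear in [10, 11]. These lower bounds need a growing number of variables.

In fixed dimension, dynamic programming over all boxes finds a smallest tree in time polynomial in the size of the grid; compare [12]. The recursion of Ehrenfeucht and Haussler [13] and of Beame and Pitassi [14] takes time quasi-polynomial in the size of the tree. The closest work is that of Abo Khamis et al. [15] on database joins. It shows how an oracle leads to a *cover* by boxes that is within a polylogarithmic factor of the smallest one. One might expect the same for trees.

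In this article we show that this expectation is false, and we find the correct rate. Our methods are deterministic and access the instance only through a fixed deletion test. They may test any boxes in any order, so strong branching, backtracking and restarts are all allowed. Their cost is the number of tests plus the number of leaves in the final tree. Let $d\ge 2$ be the number of branching variables, $2^L$ the number of grid intervals per variable, and $S$ the size of the smallest tree. Logarithms are to base 2. The results are as follows.

First, for fixed $d$ and $a$ and all large $L$, every method has an instance on which its cost is at least

$$L^a\,S\,2^{\frac16\sqrt{d\log d\,\log S}}.$$

This is the main result (Theorem 5.1). Second, it cannot be improved except for the constant in the exponent, because one algorithm always has cost at most

$$C_d\,L^{d+1}\,S\,2^{6\sqrt{d\log d\,\log S}}$$

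(Theorem 4.1). For fixed $d\ge2$ and mesh $\varepsilon$, the best competitive ratio is therefore $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$. Third, a superpolylogarithmic lower bound holds even for randomized methods if they must always return a nearly smallest tree (Corollary 5.2).

Two ingredients are adapted from earlier work. Running two recursive calls against each other comes from [13, 14]. The argument that a partition must cut one of several crossing families comes from lower bounds for binary space partitions [16].

The paper is organized as follows. Section 2 restates branch and bound as a problem about deletion tests. Section 3 describes the basic operations, and Sect. 4 gives the algorithm and its complexity. The lower bound is proved in Sect. 5, and Sect. 6 discusses the results.

## 2 Equivalent problem

In [1], problem (FP) is converted into a problem in $d=n+N+1$ variables of the form

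$$(\mathrm P):\quad \min\ x_1\quad\text{s.t. } G_\ell^+(x)-G_\ell^-(x)\le0\ \text{ for all }\ell,\quad x\in D^0,$$

where $D^0$ is a box and the functions $G_\ell^\pm$ are increasing. Given an incumbent value $V$ and tolerances $\varepsilon,\eta>0$, a box $[p,q]$ can be deleted when

$$p_1\ge V-\eta\quad\text{or}\quad \max_\ell\{G_\ell^+(p)-G_\ell^-(q)\}\ge\varepsilon. \tag{2.1}$$

Condition (2.1) is inherited by subboxes. The same is true of deletion by any lower bound that does not decrease when the box shrinks. An example is the sum of the separate minima of the ratios over the feasible part of a box in $R^n$, for which $d=n$. Inheritance is the only property we use.

We rescale a uniform grid so that $D^0=[0,2^L]^d$, with $L\ge1$. Unless stated otherwise, a box has integer vertices and nonempty interior. The $i$th side of a box $B$ is denoted by $B_i$. Two boxes or intervals *overlap* if their interiors meet. An *$i$-slab* of $B$ is a subbox that has the same sides as $B$ on all axes other than $i$.

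**Definition 2.1** A *deletion test* is a family $\mathcal F$ of boxes in $D^0$ that is closed under taking subboxes and contains all unit cubes. Boxes in $\mathcal F$ *pass*, and the others *fail*.

Unit cubes are included because they end their branch in any case.

**Definition 2.2** A *tree* is a binary tree of boxes with root $D^0$ in which each inner node is divided into its children by a hyperplane $x_i=c$, called its *cut*. It is *complete* for $\mathcal F$ if all its leaves pass. The least number of leaves of a complete tree is $S=S(\mathcal F)$.

A *method* knows $d$ and $L$, asks adaptively whether boxes pass, and finally returns a complete tree. Its *cost* is the number of tests plus the number of leaves returned. Other computation is free.

The number $S$ accounts for reductions and for arbitrary cut positions as well.

**Proposition 2.1** *Let the functions $G_\ell^\pm$ be $\kappa$-Lipschitz in the maximum norm, and let the grid have mesh at most $\delta$, both in the original coordinates. Suppose that a run exhausts $D^0$ by deleting boxes that satisfy* (2.1) *and by $t$ other operations. Each of these either divides a box or removes a slab that satisfies* (2.1)*, at an arbitrary real position. Let $V$ be the final incumbent value. Then $S\le t+1$ for the test* (2.1) *with tolerances $\varepsilon-\kappa\delta$ and $\eta+\delta$.*

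*Proof* Removing a slab is a division in which one child is a leaf. The run therefore defines a tree with $t+1$ leaves and real cuts. Incumbent values only decrease, so every leaf satisfies (2.1) with the final $V$. Round each cut to the nearest grid position and discard degenerate boxes. Each corner of a leaf moves by at most $\delta/2$, which gives the stated tolerances. □

Thus $L=O(\log(1/\min\{\varepsilon,\eta\}))$ suffices for a given problem. Conversely, monotonic bounds produce every deletion test, even if the numerical value of the bound is revealed.

**Proposition 2.2** *For every deletion test $\mathcal F$ there are finitely many continuous nondecreasing functions $G_\ell^\pm$ such that $\max_\ell\{G_\ell^+(p)-G_\ell^-(q)\}$ equals $1$ for each passing box $[p,q]$ and $0$ for each failing box.*

*Proof* For each $[\alpha,\gamma]\in\mathcal F$ take

$$G^+(x)=1-\sum_i\max\{\alpha_i-x_i,0\},\qquad G^-(x)=\sum_i\max\{x_i-\gamma_i,0\}.$$

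Then $G^+(p)-G^-(q)$ equals $1$ if $[p,q]\subseteq[\alpha,\gamma]$, and is at most $0$ otherwise. Add the pair $G^+=G^-=0$. □

The following observation is used for both bounds. Fix a tree, and let $C$ be a box contained in no leaf. Let $\nu(C)$ be the lowest node containing $C$, and let $\operatorname{ax}(C)$ be the axis of its cut.

**Lemma 2.1** *Let $i=\operatorname{ax}(C)$, and let $R$ be a node that overlaps $C$. Suppose that $R$ is a leaf, or that the cut of $R$ is on an axis other than $i$ and meets the interior of $C$. Then an endpoint of $R_i$ lies in the interior of $C_i$.*

*Proof* The cut of $\nu(C)$ meets the interior of $C$, since otherwise a child would contain $C$. The nodes $R$ and $\nu(C)$ overlap, so one descends from the other. Proper ancestors of $\nu(C)$ are inner nodes whose cuts miss the interior of $C$, and $\nu(C)$ itself is cut on axis $i$. Hence $R$ is a proper descendant of $\nu(C)$ and lies on one side of its cut. So $R_i$ overlaps $C_i$ without containing it. □

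## 3 Essential operations

Put $K=5d$. Let $g\ge2$ be an integer parameter and $H=g(L+1)$. Write $\dim B$ for the number of sides of $B$ of length at least 2. We define two mutually recursive operations, each with a level $r\ge0$. Their running time is measured in tests, and they can be suspended after any test.

### 3.1 Adaptive division

The operation $\mathrm{Divide}(r,B)$ tries all directions at once.

(i) Test $B$. If it passes, return the tree with the single node $B$.

(ii) If $B$ fails and $r\le\dim B$, stall, that is, repeat the test until the caller abandons the operation.

(iii) Otherwise start $\mathrm{Reduce}(r,B,i)$ for every axis $i$ on which $B_i$ has length at least 2. Run these operations in turn, one test at a time, and return the tree of the first to finish.

### 3.2 Reduction operation

An ordinary reduction removes slabs that pass the test. The operation $\mathrm{Reduce}(r,B,i)$ removes slabs that can be solved at level $r-1$. Put $\lambda=g^{r-1-\dim B}$. Start with a stack containing $B$, and take slabs $C$ from it until it is empty.

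*Rule* (i): If $C_i$ has length 1, run $\mathrm{Divide}(r-1,C)$ without a time limit and attach its tree to $C$.

*Rule* (ii): Otherwise bisect $C$ on axis $i$ into $C'$ and $C''$. Run $\mathrm{Divide}(r-1,C')$ and $\mathrm{Divide}(r-1,C'')$ alternately, with at most $K^{r-1}\lambda$ tests each. As soon as one finishes, attach its tree, abandon the other run, and put the other half on the stack. If neither finishes, put both halves on the stack; we call this a *timeout*.

All side lengths that occur are powers of 2, so the bisections lie on the grid. Every leaf of a returned tree has been tested and has passed.

### 3.3 Weight of a box

For the analysis, fix a complete tree $T^*$ with $S$ leaves. For a leaf $\Lambda$ of $T^*$ that overlaps $B$, let $e_i(\Lambda,B)\in\{0,1,2\}$ be the number of endpoints of $\Lambda_i$ in the interior of $B_i$. Define

$$\Phi_r(B)=\sum_{\Lambda\text{ overlaps }B}\ \prod_{i=1}^d\bigl(1+rH\,e_i(\Lambda,B)\bigr).$$

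**Lemma 3.1** *Let $B$ fail, let $i=\operatorname{ax}(B)$ in $T^*$, and let $r\ge1$. Every collection of at most $H$ pairwise nonoverlapping $i$-slabs $C$ of $B$ satisfies*

$$\sum_C\Phi_{r-1}(C)\le\Phi_r(B).$$

*Proof* Since $B$ fails, it lies in no leaf. Consider a leaf $\Lambda$ that overlaps $B$. By Lemma 2.1, $e=e_i(\Lambda,B)\ge1$. Summing over the slabs that overlap $\Lambda$, we get

$$\sum_C\bigl(1+(r-1)H\,e_i(\Lambda,C)\bigr)\le H+(r-1)He\le rHe.$$

The factors for the other axes do not increase. Summing over $\Lambda$ proves the lemma. □

**Theorem 3.1** *If $\Phi_r(B)\le g^{r-\dim B}$, then $\mathrm{Divide}(r,B)$ finishes within $K^r\Phi_r(B)$ tests.*

*Proof* We use induction on $r$. If $B$ passes, one test suffices. Suppose that it fails. Then at least two leaves overlap $B$, so $\Phi_r(B)\ge2$ and $r>\dim B$. Hence the operation does not stall. Let $i=\operatorname{ax}(B)$. The side $B_i$ has length at least 2, so $\mathrm{Reduce}(r,B,i)$ is started. We bound its running time.

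Call an $i$-slab $C$ *light* if $\Phi_{r-1}(C)\le\lambda$, and *heavy* otherwise. The induction hypothesis applies to every light slab. It also applies to every slab in Rule (i), because there $\dim C=\dim B-1$ and $\Phi_{r-1}(C)\le\Phi_r(B)$. We conclude the following.

(a) A step that attaches a tree to a slab $C$ uses at most $2K^{r-1}\Phi_{r-1}(C)$ tests. For a heavy slab in Rule (ii), this follows from the time limit. In the other cases it follows from the induction hypothesis.

(b) A timeout uses $2K^{r-1}\lambda$ tests, and both of its halves are heavy.

The slabs taken from the stack form a rooted tree of depth at most $L$, in which exactly the timeouts have two children. If there are $\tau$ timeouts, this tree has $\tau+1$ leaves. So at most $(\tau+1)(L+1)$ slabs have a tree attached, and these slabs do not overlap.

Suppose that $\tau\ge1$. Of the $2\tau$ halves created by timeouts, $\tau+1$ contain no later timeout. They are heavy and pairwise nonoverlapping. Any $g$ of them would have total weight greater than $g\lambda\ge\Phi_r(B)$, contrary to Lemma 3.1. Thus $\tau+1\le g$ in all cases, and Lemma 3.1 also gives $\tau\lambda\le\Phi_r(B)$.

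It follows that at most $H$ slabs have a tree attached, and their total weight is at most $\Phi_r(B)$. By (a) and (b), $\mathrm{Reduce}(r,B,i)$ finishes within $4K^{r-1}\Phi_r(B)$ tests. Therefore $\mathrm{Divide}(r,B)$ finishes within $1+4dK^{r-1}\Phi_r(B)\le K^r\Phi_r(B)$ tests. □

## 4 Algorithm and its complexity

The algorithm does not need to know $S$.

**Algorithm statement**

Step (0) Set $b=2$.

Step (1) Set $g=K^b$ and $r=d(b+3)$. Run $\mathrm{Divide}(r,D^0)$ for at most $K^{db^2+3d(b+1)}$ tests.

Step (2) If it finishes, return its tree. Otherwise increase $b$ by one and go to Step (1).

**Theorem 4.1** *For every $d\ge2$ there is a constant $C_d$ such that, for every $L$ and every deletion test, the algorithm returns a complete tree at cost at most*

$$C_d\,L^{d+1}\,S\,2^{6\sqrt{d\log d\,\log S}}.$$

*Proof* Put $\bar S=S(L+1)^d$. For $b\ge2$ we have $3r\le K^b=g$, and so

$$\Phi_r(D^0)\le S(3rH)^d\le\bar S g^{2d}.$$

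Let $b^*$ be the least $b\ge2$ with $\bar S\le K^{db^2}$. In round $b^*$ we have $\Phi_r(D^0)\le g^{d(b^*+2)}=g^{r-d}$. By Theorem 3.1 this round finishes within $K^r\bar Sg^{2d}=\bar SK^{3d(b^*+1)}$ tests, which is within its limit.

An earlier round $b$ has $K^{db^2}<\bar S$, so it uses at most $\bar SK^{3d(b+1)}$ tests. Since $b^*\le\sqrt{\log\bar S/(d\log K)}+2$, the total number of tests is at most

$$2\bar SK^{3d(b^*+1)}\le2K^{9d}\,\bar S\,2^{3\sqrt{d\log K\,\log\bar S}}.$$

The number of leaves does not exceed the number of tests. Finally, $K\le d^4$ gives

$$3\sqrt{d\log K\,\log\bar S}\le6\sqrt{d\log d\,\log S}+6d\sqrt{\log d\,\log(L+1)},$$

and the last term is at most $\log L+O_d(1)$. □

## 5 Lower bound

**Theorem 5.1** *Fix $d\ge2$ and $a\ge0$, and let $L$ be sufficiently large in terms of $d$ and $a$. For every deterministic method there is a deletion test with $S\le2^L$ on which its cost is at least*

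$$L^a\,S\,2^{\frac16\sqrt{dL\log d}}\ \ge\ L^a\,S\,2^{\frac16\sqrt{d\log d\,\log S}}.$$

For a set $W$ of integer points, let $\mathcal F_W$ consist of the boxes that have no point of $W$ in their interior. This is a deletion test. We construct a set $P$ with two opposing properties. Every tree complete for $\mathcal F_P$ is large. Yet for any subset $W\subseteq P$ that a cheap method could discover, $\mathcal F_W$ has a much smaller complete tree.

### 5.1 The hard instance

Let $k\ge d$ and $m\ge2$ be integers, put $\beta=dm$, and assume that

$$2m\beta^k\le2^L. \tag{5.1}$$

A *word* is a triple $w=(z,v,u)$ with

$$z\in\{0,\dots,m-1\}^d,\qquad v\in\{1,\dots,d\}^k,\qquad u\in\{0,\dots,m-1\}^k.$$

We call $v$ its *type*. The digits of $w$ on axis $i$ are $\xi_i^0=z_i$ and, for $j=1,\dots,k$,

$$\xi_i^j=\begin{cases}m(v_j-1)+u_j,&v_j=i,\\ m(v_j-1),&v_j\ne i.\end{cases}$$

For $0\le j\le k$, let $C^j(w)$ be the cube of side $2\beta^{k-j}$ whose lower corner has $i$th coordinate $2\sum_{l=0}^j\xi_i^l\beta^{k-l}$. These cubes are nested, and $C^j(w)$ depends only on $z,v_1,u_1,\dots,v_j,u_j$. Let $x(w)$ be the center of $C^k(w)$, and let $P$ be the set of all these points. Different words give different points.

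Geometrically, we start with a grid of $m^d$ cubes. Each cube contains $d$ rows of $m$ smaller cubes, one row parallel to each axis, and this pattern is repeated $k$ times. Two facts will be used:

- Any single coordinate of $x(w)$ determines the type $v$.
- Given $v$, the coordinate $x_i(w)$ depends only on $z_i$ and on those $u_j$ with $v_j=i$.

### 5.2 Complete trees are large

**Lemma 5.1** *Every tree complete for $\mathcal F_P$ has at least $A=m^{k+1}/2^{d-1}$ leaves.*

*Proof* Each cube $C^j(w)$ has a point of $P$ in its interior. It therefore lies in no leaf, and $\operatorname{ax}(C^j(w))$ is defined. Call $w$ *selected* if

$$v_j=\operatorname{ax}\bigl(C^{j-1}(w)\bigr),\qquad j=1,\dots,k.$$

In a selected word, $z$ and $u$ are arbitrary and determine $v$ successively. So there are $m^{d+k}$ selected words.

Assign each word $w$ to the lowest node that has $x(w)$ in its interior. This is an inner node, and its cut contains $x(w)$. Fix an inner node $R$, with its cut on axis $i'$. The words assigned to $R$ share the coordinate $x_{i'}(w)$, so they have a common type $v$.

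We claim that for each $i\ne i'$ the coordinate $x_i(w)$ takes at most $2m$ values on the selected words assigned to $R$. If $i$ does not occur in $v$, this coordinate depends only on $z_i$ and takes at most $m$ values.

Otherwise let $j$ be the last index with $v_j=i$. For a selected word $w$ assigned to $R$, put $C=C^{j-1}(w)$. Then $\operatorname{ax}(C)=i$. The point $x(w)$ is interior to both $R$ and $C$ and lies on the cut of $R$. By Lemma 2.1, an endpoint of $R_i$ is interior to $C_i$. The intervals $C_i$ obtained from different words are equal or nonoverlapping, so at most two of them occur. Once $C_i$ and $v$ are fixed, $x_i(w)$ depends only on $u_j$. This proves the claim.

Consequently at most $(2m)^{d-1}$ selected words are assigned to any node. The number of inner nodes is at least $m^{d+k}/(2m)^{d-1}=A$. □

### 5.3 A small tree that misses few points

Put

$$s=\lfloor d/2\rfloor,\qquad h=d-s+1,\qquad \theta=k^dh^{d-k}.$$

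Note that $s\ge d/3$ and $\max\{2,\sqrt d\}\le h\le d$.

**Lemma 5.2** *There is a random tree that always has at most $3d^{k+1}m^{k+1-s}$ leaves, such that each point of $P$ is interior to a leaf with probability at most $\theta$.*

*Proof* **Choice of axes.** To each prefix $\sigma=(v_1,\dots,v_{j-1})$, where $1\le j\le k+1$, we assign an axis $i(\sigma)$ by recursion on $j$. Step $l$ of $\sigma$ is a *hit* if $v_l=i(v_1,\dots,v_{l-1})$, and a *miss* otherwise. An axis is *blocked* for $\sigma$ if it equals $v_l$ for some miss $l$ of $\sigma$.

- If $\sigma$ is empty or ends in a hit, draw $i(\sigma)$ uniformly from the unblocked axes, using fresh randomness.
- If $\sigma$ ends in a miss, keep the previous axis.

A miss never blocks the current axis. Hence an unblocked axis always exists, and $i(\sigma)$ is unblocked for $\sigma$.

**Construction.** An *active box* of stage $j$ carries a prefix $\sigma$ of length $j-1$, and the type of every point of $P$ in its interior begins with $\sigma$. The root is active at stage 1. Let $B$ be active with prefix $\sigma$, and put $i=i(\sigma)$. The *lanes* of $B$ are the distinct intervals $C^{j-1}(w)_i$ for which $x(w)$ is interior to $B$.

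If $j\le k$, divide each lane into $d$ equal parts, numbered $1,\dots,d$. Cut $B$ on axis $i$ at those endpoints of the parts that are interior to $B_i$. These are integer positions. The pieces outside the lanes contain no point of $P$ in their interior and become leaves. All points of $P$ interior to a piece in part number $c$ have $v_j=c$. That piece becomes active with prefix $(\sigma,c)$, unless this prefix has $k-s+1$ hits. In the latter case the piece is *abandoned* and becomes a leaf.

If $j=k+1$, cut $B$ at the center of each lane and make all pieces leaves. These cuts pass through all points of $P$ interior to $B$. Thus only abandoned leaves can have points of $P$ in their interior.

**Size.** We first show that an active box has at most $m$ lanes. If $i$ does not occur in $\sigma$, a lane is determined by $z_i$. Otherwise let $l$ be the last step with $v_l=i$. Since $i$ is unblocked, step $l$ was a hit. So at stage $l$ the box was confined to a single lane on axis $i$, which fixed $\xi_i^0,\dots,\xi_i^{l-1}$. The digits on axis $i$ after step $l$ and before step $j$ are determined by $\sigma$. A lane is therefore determined by $u_l$.

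If $\sigma$ ends in a miss, there is at most one lane. Indeed, stage $j-1$ used the same axis $i$ and fixed $\xi_i^0,\dots,\xi_i^{j-2}$. Moreover $\xi_i^{j-1}$ is determined by $\sigma$, because $v_{j-1}\ne i$.

Let $n(\sigma)$ be the total number of lanes of all active boxes with prefix $\sigma$. Each of these lanes produces at most one active box with a given prefix $(\sigma,c)$. By induction,

$$n(\sigma)\le m^{1+(\text{number of hits of }\sigma)}.$$

An active prefix has at most $k-s$ hits, so $n(\sigma)\le m^{k+1-s}$. There are at most $2d^k-1$ prefixes, and each lane causes at most $d+1$ cuts. The number of leaves is therefore at most

$$2(d+1)d^km^{k+1-s}\le3d^{k+1}m^{k+1-s}.$$

**Probability.** Fix a word of type $v$. If its point is interior to a leaf, then $v$ has at least $k-s+1$ hits, and hence at most $s-1$ misses. In that event at least $h$ axes are unblocked at every step. At most $2s-2\le d$ steps are misses or immediately follow a miss.

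So there is a set $J$ of $k-d$ steps such that, for every $j\in J$, the axis at step $j$ is freshly drawn from at least $h$ axes and equals $v_j$. For a fixed set $J$, conditioning step by step bounds the probability of this by $h^{-(k-d)}$. There are $\binom kd\le k^d$ such sets, which gives the bound $\theta$. □

### 5.4 Proof of the lower bound

*Proof of Theorem 5.1* Choose

$$k=\Bigl\lfloor\sqrt{dL/(7\log d)}\Bigr\rfloor,\qquad m=\bigl\lceil d^{2k/s}\bigr\rceil.$$

Since $s\ge d/3$, we have

$$\log(2m\beta^k)\le\frac{6\log d}{d}k^2+O_d(k)\le\frac67L+O_d(\sqrt L).$$

So $k\ge d$ and (5.1) hold for large $L$. Also $m^s\ge d^{2k}\ge(dh)^k$ and $k^dh^d\ge d^22^d\ge3d\,2^{d-1}$. Hence the size bound of Lemma 5.2 satisfies

$$3d^{k+1}m^{k+1-s}\le3d\,2^{d-1}h^{-k}A\le\theta A.$$

Let $W\subseteq P$. By Lemma 5.2 and linearity of expectation, some tree with at most $\theta A$ leaves has at most $\theta|W|$ points of $W$ in the interiors of its leaves. One further cut through each such point makes the tree complete for $\mathcal F_W$. Therefore

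$$S(\mathcal F_W)\le\theta(A+|W|)\qquad\text{for every }W\subseteq P. \tag{5.2}$$

Now run the given method on $\mathcal F_P$, and let $Q$ be its cost. By Lemma 5.1, $Q\ge A$. For each tested box that fails, choose one point of $P$ in its interior. Let $W$ be the set of chosen points, so that $|W|\le Q$.

Each tested box that failed for $\mathcal F_P$ also fails for $\mathcal F_W$. Each one that passed for $\mathcal F_P$ also passes for $\mathcal F_W$. The method is deterministic, so on $\mathcal F_W$ it makes the same tests, returns the same tree, and again has cost $Q$. But (5.2) gives $S(\mathcal F_W)\le2\theta Q$.

Since $h\ge\sqrt d$,

$$\log\frac1\theta\ge\frac{k-d}{2}\log d-d\log k\ge\frac{\sqrt{dL\log d}}{2\sqrt7}-O_d(\log L).$$

As $2\sqrt7<6$, for large $L$ we obtain

$$\frac1\theta\ge2L^a\,2^{\frac16\sqrt{dL\log d}}. \tag{5.3}$$

This gives the required bound on $Q/S(\mathcal F_W)$. Finally, the $2^L$ slabs of width 1 on the first axis all pass, so $S(\mathcal F_W)\le2^L$. □

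**Corollary 5.1** *For fixed $d\ge2$, the smallest worst-case ratio of cost to $S$ achievable by a deterministic method is $2^{\Theta(\sqrt L)}$.*

*Proof* Combine Theorems 4.1 and 5.1 with $S\le2^{dL}$. □

**Corollary 5.2** *Fix $d\ge2$, let $L$ be sufficiently large, and put $\rho=2^{\frac1{12}\sqrt{dL\log d}}$. Suppose that a randomized method returns at most $\rho S$ leaves for every deletion test and every outcome of its random choices. Then every run of the method on the single instance $\mathcal F_P$ makes at least $\rho\,S(\mathcal F_P)$ tests.*

*Proof* The points of $P$ have $m(m+d-1)^k$ distinct first coordinates. For large $L$ we have $m\ge kd$, so cutting at all these coordinates shows that

$$S(\mathcal F_P)\le1+\mathrm e\,m^{k+1}\le2^{d+1}A.$$

Consider a run on $\mathcal F_P$ with $Q'$ tests, and form $W$ as above. With the same random choices, this is also a run on $\mathcal F_W$. Lemma 5.1 and (5.2) give $A\le\rho\theta(A+Q')$. By (5.3) with $a=1$,

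$$Q'\ge(2L\rho-1)A\ge2^{d+1}\rho A\ge\rho\,S(\mathcal F_P).$$

□

*Remark 5.1* The thickest passing slab at a given face of a box can be found by bisection with $O(L)$ tests. Since $a$ is arbitrary, Theorem 5.1 remains true if such a reduction is counted as a single operation. For $d=1$, repeating this reduction has cost $O(LS)$, so the assumption $d\ge2$ is necessary.

*Remark 5.2* The loss comes from having to produce a tree. Following the dyadic argument of [15], repeatedly choose a unit cube that lies in no box known to pass, and test the $(L+1)^d$ dyadic boxes containing it. Each leaf of a smallest tree is a union of at most $(2L)^d$ dyadic boxes, and every round finds a new one of these. Thus $O_d(L^{2d}S)$ tests give a cover of $D^0$ by passing boxes, which may overlap. By Theorem 5.1, no deterministic method can match this cost with a tree.

## 6 Results and discussion

We have determined how much a deterministic division and reduction strategy must lose against the best tree when it is guided only by a deletion test. Apart from powers of $L$, the worst-case loss is $2^{\Theta(\sqrt{d\log d\,\log S})}$, with absolute constants in the exponent. Adaptive division can therefore come within a subpolynomial factor of the best tree on every instance. No deterministic combination of division, reduction, lookahead and restarts can reach a polylogarithmic factor, even with two variables.

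The results have several limits. The incumbent value is held fixed, so they concern the work of proving optimality. The lower bound applies to methods that see only the test, or the value of the bound as in Proposition 2.2. It does not restrict methods that exploit the coefficients of a particular instance of (FP). The algorithm of Sect. 4 serves to show that the lower bound is tight; its constants are large, and we make no claim about its practical speed.

Two questions remain open here. One is the exact constant in the exponent. The other is whether a randomized method that needs to be efficient only in expectation can build trees with polylogarithmic overhead.
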